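# Submodular Secretaries in Interleaved Groups: Optimal Algorithms and the Cost of Foresight

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the secretary problem on a partition matroid, an additive objective only needs each of the $k$ groups to be in random order. How the groups are interleaved is irrelevant. We ask whether this remains true for submodular objectives. Gupta, Roth, Schoenebeck and Talwar gave a $(3+6e)$-approximation when the groups arrive contiguously, and later work has concentrated on the uniformly random interleaving.

We show that the answer depends on what the adversary who interleaves the groups can see. If it is oblivious, one simple algorithm is an $e$-approximation for monotone functions and an $e^2/(e-1)\approx 4.30$-approximation for general ones. Both factors are optimal, already for contiguous groups. If the adversary watches the arrivals, a constant factor is still possible.

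If the adversary sees the random orders in advance, no constant is possible. For monotone functions and groups of size $n$, the optimal factor is then exactly $n$, the same as with no randomness at all. In terms of $k$, it lies between $\Omega(\log k/\log\log k)$ and $O(\log k)$.

## 1 Introduction

We study secretary algorithms for maximizing a non-negative submodular function subject to a partition matroid, when the arrival order is random only *inside* each group. Gupta et al. [GRST10] analyze two ways of merging the groups into one stream. As a warm-up they let the groups arrive one after another, and obtain a factor of $3+6e\approx19.3$. They then turn to a uniformly random order. For additive functions there would be no reason to separate these cases, since running Dynkin's algorithm in each group works for every interleaving. Does the interleaving matter for submodular functions?

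When the interleaving is independent of the orders inside the groups, we determine the optimal factors.

- We give an algorithm that, for every such interleaving, is an $e$-approximation for monotone functions and an $e^2/(e-1)$-approximation for general functions.
- Neither factor can be improved, even with unbounded computation and contiguous groups in a known order.

A uniformly random order admits a $3.56$-approximation [ABH+26]. So for non-monotone functions, the warm-up model of [GRST10] is strictly harder than the model it prepares for, and it is as hard as any oblivious interleaving.

We then let the interleaving depend on the orders inside the groups. This still costs nothing for additive functions.

- Against an adversary that sees all past arrivals, we give an $O(1)$-approximation.
- Against an adversary that also sees the future, we prove a lower bound of $\Omega(\log k/\log\log k)$, for coverage functions and contiguous groups. We also give an $O(\log k)$-approximation. For monotone functions and groups of size $n$, we show that picking a random element of each group is optimal.

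We leave open the best constant against the first of these two adversaries, and the $\log\log k$ gap against the second.

### 1.1 Interleaved Groups in an Economic Context

Suppose a firm fills $k$ positions, each from its own applicant pool, and values the team submodularly because skills overlap. Random order is a plausible assumption within one pool. It is less plausible across pools, which open at different times and move at different speeds. Our results say that the firm can tolerate any timetable, provided that whoever sets it does not know who comes next.

### 1.2 Our Main Ideas

The optimal algorithm runs a version of Dynkin's rule in each group, ranking elements by their *current* marginal values. Until a group makes its choice, its order has no effect on the other groups. Hence each group faces a secretary problem whose weights decrease over time, independently of its order.

Comparing the chosen element with the optimal one in the usual way would suggest a factor of $1+e$. To reach $e$, we use two sources of slack. The optimal element causes no loss when we select it. When it has strong competitors, we are more likely to select some good element. These effects balance exactly, and give $\mathrm E f(S)\ge \frac1e\,\mathrm E f(S\cup C)$ for every feasible $C$.

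An adversary that watches the arrivals can make the weights depend on the sample. We respond by evaluating each late element at a random moment in the past, when it could just as well have been a sample.

An adversary that sees the future can do more. By postponing a few groups, it makes a widely shared point of a coverage function look private. It can then make the elements preceding the valuable one look like a rapidly increasing sequence.

### 1.3 Related Work

*Uniformly random order.* Submodular secretary problems were introduced in [GRST10] and [BHZ13]. For monotone functions on partition matroids, Feldman, Naor and Schwartz [FNS11] obtained a factor of $2/(1-\ln 2)$ with a rule of the same kind as ours. Abdi et al. [ABH+26] recently obtained, on all matroids, the factor $e$ for monotone functions and $1/0.28121$ for general ones. For general functions on partition matroids they prove a lower bound of about $3.33$. Like ours, their analysis splits marginal values over thresholds and compares with a run from which part of the input is removed. It assumes a uniformly random order of the whole ground set.

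*Worst-case order.* Buchbinder, Feldman and Schwartz [BFS15] use directed cuts to show that $4$ is the optimal factor for unconstrained online maximization. Our first lower bound follows their approach, with secretary instances in place of vertices. Layers of secretary instances joined by arcs also appear in [ABH+26]. Ganz, Nuti and Schwartz [GNS23] obtain the factor $4$ for online submodular welfare, where a whole group is revealed at once. They too exploit the chance of selecting the optimal element.

*Sampling and streaming.* Section 3 uses the doubling rule of streaming algorithms [CK15, CGQ15]. It also uses the symmetry between sampled and unsampled elements from [KP09, MTW13, FZ18]. Those secretary algorithms begin with a sample of the whole input, which our model does not provide.

*Partially random orders.* Other relaxations of random order are studied in [KKN15, BGSZ20]. We know of no earlier guarantee for submodular objectives under arbitrary interleavings.

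### 1.4 Preliminaries

Throughout, $f:2^\Omega\to\mathbb R_+$ is submodular with $f(\emptyset)=0$. We write $f_S(x)=f(S+x)-f(S)$ and $c=1/e$. For weights $w$ on elements, $w(A)=\sum_{x\in A}w(x)$.

**The model.** The set $\Omega$ is partitioned into groups $g_1,\dots,g_k$ of known sizes $n_1,\dots,n_k$. A feasible set has at most one element from each group. We fix an optimal feasible set $C^*$, of value $\mathrm{OPT}$.

Each group is put in uniformly random order, independently. At each step an adversary requests a group that is not exhausted, and the next element of that group arrives. The algorithm sees the element and its group, may query $f$ on sets of arrived elements, and must pick or reject the element at once.

The adversary knows $f$ and may be randomized, but does not see the algorithm's coins or picks. It is

- *oblivious* if its requests are independent of the orders;
- *adaptive* if they may depend on past arrivals;
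- *prescient* if they may depend on the entire orders.

An algorithm is an $\alpha$-approximation if its output $S$ satisfies $\mathrm Ef(S)\ge\mathrm{OPT}/\alpha$ for every instance and every adversary of the given type.

**Proposition 1.1.**

(a) For all $S$ and $C$, we have $f(S\cup C)\le f(S)+\sum_{x\in C\setminus S}f_S(x)$.

(b) [BFNS14] If a random set $R$ contains each element with probability at most $p$, then $\mathrm Ef(R\cup C)\ge(1-p)f(C)$ for every fixed $C$.

(c) [FMV11] A uniformly random subset of $X$ has expected value at least $\frac14\max_{T\subseteq X}f(T)$.

We also use Dynkin's algorithm [Dyn63], which stops at the largest of a known number of randomly ordered values with probability at least $1/e$. Ties are always broken by a fixed order on the elements.

## 2 Submodular Secretaries against an Oblivious Adversary

### 2.1 A Secretary Problem with Decreasing Weights

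We first consider one group $g$ of $n$ elements. Fix weight functions $w^1\ge w^2\ge\dots\ge w^n\ge0$ on $g$, independently of the random order. The $m$th arrival is a *record* if it has the largest $w^m$-weight among the first $m$ arrivals. Let $b=\lfloor n/e\rfloor$.

> **The stopping rule.** Stop at the first record after position $b$. If there is none, stop at the last arrival. As an exception, when $n=3$ and the second arrival is not a record, stop there with probability $1/2$.

Let $\tau$ be the position at which the rule stops, and $s$ the element at that position. Put $p_1=1$, $p_2=1/2$, $p_3=5/12$, and
$$p_n=\frac bn\sum_{j=b}^{n-1}\frac1j\qquad(n\ge4).$$
The following estimates are proved in Appendix A.

**Lemma 2.1.** We have $p_n\ge c$ for all $n$. If $n\ge4$ and $\gamma_m=(1-c)\frac{n-m}{m-1}$, then
$$\Gamma(M):=\sum_{m=b+1}^{M}(\gamma_m-c)-c\Big(1+\frac1b\Big)\ \ge\ 0\qquad\text{for } b+1\le M\le n-2 .$$

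**Lemma 2.2.** For every $o\in g$, we have $\Pr[s=o]\le p_n$ and
$$\mathrm E\big[(1-c)\,w^\tau(s)-c\,w^\tau(o)\mathbf 1[s\ne o]\big]\ \ge\ (p_n-c)\,w^n(o).\tag{1}$$

*Proof.* For $\lambda\ge0$ let $A_m=\{x:w^m(x)>\lambda\}$, so that $A_1\supseteq\dots\supseteq A_n$. Define
$$\Psi=(1-c)\mathbf 1[s\in A_\tau]-c\,\mathbf 1[o\in A_\tau,\ s\ne o].$$
By integrating over $\lambda$, inequality (1) follows from
$$\mathrm E\Psi\ge(p_n-c)\mathbf 1[o\in A_n].\tag{2}$$
We treat $n\ge4$ here, in which case $1\le b\le n-3$. The cases $n\le3$ are in Appendix A.

Let $X_m$ be the set of the first $m$ arrivals. Given $X_m$ and all later arrivals, the $m$th arrival is uniform in $X_m$, so it is a record with probability $1/m$. Hence the record events at positions $1,\dots,m$ and the set $X_m$ are mutually independent. This has two consequences.

- For $b<m<n$, we have $\tau=m$ with probability $a_m=\frac{b}{m(m-1)}$. Given this event, $X_m$ is a uniform $m$-set and $s$ is its best element under $w^m$.
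- We have $\tau=n$ with probability $\frac b{n-1}$. Given this event, $s$ is uniform in $g$.

In particular,
$$\Pr[s=o]\le\sum_{m=b+1}^{n-1}a_m\frac mn+\frac b{n-1}\cdot\frac1n=p_n .$$

Let $\varphi_m(j)$ be the probability that a uniform $j$-subset of $g-o$ meets $A_m-o$. Suppose that $b<m<n$ and $o\in A_m$, and put $t=m/n$. Given $\tau=m$, we have $s\in A_m$ with probability $t+(1-t)\varphi_m(m)$. Also $s=o$ whenever $X_m\cap A_m=\{o\}$, which has probability $t(1-\varphi_m(m-1))$. Therefore
$$\mathrm E[\Psi\mid\tau=m]\ge t-c+\beta_m,\qquad \beta_m:=(1-c)(1-t)\varphi_m(m)-ct\,\varphi_m(m-1).\tag{3}$$
Since $\beta_m\ge(1-c-t)\varphi_m(m)$ and $t>c$, this bound is at least $\min\{t-c,\,1-2c\}\ge0$. Moreover $\Psi\ge0$ whenever $o\notin A_\tau$. This proves (2) when $o\notin A_n$.

Now let $o\in A_n$. Then (3) applies to all $b<m<n$, and $\mathrm E[\Psi\mid\tau=n]\ge\frac1n-c$. Summing,
$$\mathrm E\Psi\ge p_n-c+\sum_{m=b+1}^{n-1}a_m\beta_m .$$
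It remains to show that the last sum is non-negative.

The increment $\varphi_m(j)-\varphi_m(j-1)$ is the probability that a random order of $g-o$ first meets $A_m-o$ at position $j$. This is non-increasing in $j$, and hence so is $\varphi_m(j)/j$. Also $\varphi_m(j)$ is non-increasing in $m$. Thus $\kappa_m:=\varphi_m(m)/m$ is non-negative and non-increasing, and
$$\frac{\varphi_m(m-1)}{m-1}\le\kappa_{m-1}\quad(m\ge b+2),\qquad \frac{\varphi_{b+1}(b)}b\le\Big(1+\frac1b\Big)\kappa_{b+1}.$$
Using these bounds and dropping the term $\gamma_{n-1}\kappa_{n-1}\ge0$, we get
$$\frac nb\sum_{m=b+1}^{n-1}a_m\beta_m=\sum_{m=b+1}^{n-1}\Big(\gamma_m\kappa_m-c\,\frac{\varphi_m(m-1)}{m-1}\Big)\ge\sum_{m=b+1}^{n-2}(\gamma_m-c)\kappa_m-c\Big(1+\frac1b\Big)\kappa_{b+1}.$$
By summation by parts, the right side equals
$$\sum_{M=b+1}^{n-3}\Gamma(M)(\kappa_M-\kappa_{M+1})+\Gamma(n-2)\kappa_{n-2},$$
which is non-negative by Lemma 2.1. ∎

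### 2.2 The Algorithm for Oblivious Interleavings

> **Algorithm Interleaved-Dynkin.** Start with $S=\emptyset$. Make each group $g_i$ *active* independently with probability $c/p_{n_i}$, and ignore the other groups. In each active group run the stopping rule, using at each arrival the weights $\max\{0,f_S(x)\}$ for the current set $S$. When the rule stops at $s$, add $s$ to $S$ if $f_S(s)>0$.

The algorithm makes $O(\sum_i n_i^2)$ value queries.

**Theorem 2.3.** Against an oblivious adversary, the output of Interleaved-Dynkin satisfies $\mathrm Ef(S)\ge\frac1e\mathrm Ef(S\cup C)$ for every feasible $C$. The algorithm is an $e$-approximation for monotone functions, and an $\frac{e^2}{e-1}$-approximation in general.

*Proof.* Fix a group $g_i$ and write $n=n_i$. Condition on the interleaving, and on the orders and coins of all other groups. Consider the run in which $g_i$ is inactive. Let $S^m$ be its solution when the $m$th element of $g_i$ arrives, and let $w^m(x)=\max\{0,f_{S^m}(x)\}$ for $x\in g_i$.

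These weights do not depend on the order of $g_i$, and by submodularity they are non-increasing in $m$. If $g_i$ is active, the run is the same until its rule stops. So Lemma 2.2 applies. With $\theta=c/p_n$, it shows first that each element is picked with probability at most $\theta p_n=c$.

Let $G_i$ be the increase in $f(S)$ caused by the pick from $g_i$, or $0$ if there is no pick. Let $\ell_i=f_S(o)$, for the final $S$, if $g_i$ contains an element $o\in C\setminus S$. Otherwise let $\ell_i=0$.

Suppose $C\cap g_i=\{o\}$. If $g_i$ is inactive, then $G_i=0$ and $\ell_i\le w^n(o)$. If it is active, then $G_i=w^\tau(s)$ and $\ell_i\le w^\tau(o)\mathbf 1[s\ne o]$. (When $s=o$, either $o$ is picked or its marginal value is already non-positive.) By (1),
$$\mathrm E[(1-c)G_i-c\,\ell_i]\ge\big(\theta(p_n-c)-(1-\theta)c\big)w^n(o)=0 .$$
The left side is also non-negative if $C\cap g_i=\emptyset$.

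Remove the conditioning and sum over $i$. By Proposition 1.1(a),
$$(1-c)\,\mathrm Ef(S)\ge c\,\mathrm E[f(S\cup C)-f(S)],$$
which is the first claim. Finally, $\mathrm Ef(S\cup C^*)$ is at least $\mathrm{OPT}$ for monotone $f$, and at least $(1-c)\mathrm{OPT}$ in general by Proposition 1.1(b). ∎

The matching lower bounds are proved in Appendix B.1.

**Theorem 2.4.** No algorithm achieves a factor below $e$ for additive functions, or below $\frac{e^2}{e-1}$ for directed cut functions. This holds even if the groups arrive contiguously in a known order.

## 3 Submodular Secretaries against an Adaptive Adversary

Against an adaptive adversary, the weights above may depend on the order of the group, so Lemma 2.2 no longer applies. Instead we build a virtual solution $V$ from samples, and judge the other elements against earlier states of $V$. Let $q=\frac1{16e}$.

> **Algorithm Backdate.** Start with $V=\emptyset$ and all $\mu_i=0$. In group $g_i$, the first $h_i\sim B(n_i,\frac12)$ arrivals are *samples* and the rest are *live*. Draw $h_i$ uniform *stamps* from $[0,1]$, and assign them to the samples in increasing order.
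>
> When a sample $x\in g_i$ arrives with $f_V(x)>2\mu_i$, set $\mu_i\gets f_V(x)$ and then add $x$ to $V$.
>
> When a live $x\in g_i$ arrives, give it a fresh uniform stamp. Let $j-1$ be the number of samples of $g_i$ with smaller stamps. Using the values that $V$ and $\mu_i$ had just before the $j$th arrival of $g_i$, set $w(x)=f_V(x)$ if this exceeds $2\mu_i$, and $w(x)=0$ otherwise.
>
> Run Dynkin's algorithm on the live elements of each group, with weights $w$. If it stops at $x$ and $w(x)>0$, pick $x$ with probability $q$.

**Theorem 3.1.** Backdate is an $O(1)$-approximation against an adaptive adversary.

*Proof.* The randomness can be generated in the following equivalent way. Each element gets an independent stamp, an independent uniform priority, and a fair coin that makes it a sample or live. Within a group, the samples arrive in stamp order, followed by the live elements in priority order. Each element also gets a *keep coin* of bias $q$, used in the last step of the algorithm.

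We expose the coins gradually. Whenever the adversary requests $g_i$, we expose its unexposed elements in stamp order, until a sample is exposed or none remain. All of $g_i$ is exposed by the time its first live element arrives. So, given the stamps, the priorities and the adversary's randomness, the exposed coins determine which element is exposed next. The coins of that element are still fresh.

Let $V_x$ be the set $V$ when $x\in g_i$ is exposed. Call $x$ a *candidate* if $f_{V_x}(x)>2\mu_i$ at that moment. Put $w(x)=f_{V_x}(x)$ for candidates and $w(x)=0$ for other elements. This agrees with the algorithm on live elements, and $w(x)$ is determined before the coins of $x$ are exposed.

From now on, $V$ and $\mu_i$ denote final values. Thus $V$ is the set of sample candidates, and $f(V)=w(V)$. Let $R$ be the set of live candidates, and $R'\subseteq R$ those whose keep coin succeeds. The output $S$ lies in $R'$. With $\Phi=\mathrm Ef(V)$, we have
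$$\mathrm Ew(R)=\Phi,\qquad \mathrm Ew(R')=q\Phi,\qquad \sum_i\mu_i\le f(V)\le2\sum_i\mu_i .$$
The last bounds hold because successive weights in $V\cap g_i$ more than double.

*The virtual solution is good.* An element $o\in (C^*\cap g_i)\setminus V$ has $f_V(o)\le w(o)$ if it lies in $R$, and $f_V(o)\le2\mu_i$ otherwise. Hence $f(V\cup C^*)\le3f(V)+w(R)$. Each element lies in $V$ with probability at most $1/2$, so Proposition 1.1(b) gives $4\Phi\ge\mathrm{OPT}/2$.

*The output has large weight.* For any $\lambda\ge0$, the first exposed candidate of $g_i$ with weight above $\lambda$, if there is one, is live with probability $1/2$. Such a candidate exists whenever $\mu_i>\lambda$. So the largest live weight in $g_i$, taken as $0$ if there is none, has expectation at least $\mathrm E\mu_i/2$. The priorities of $g_i$ play no role until all its weights are fixed. Dynkin's guarantee therefore applies, and
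$$\mathrm Ew(S)\ge\frac qe\sum_i\frac{\mathrm E\mu_i}2\ge\frac{q\Phi}{4e}.$$

*Little of this weight is lost.* Let $R'_x$ be the part of $R'$ exposed before $x$. For a candidate $x$, put $d(x)=w(x)-f_{V_x\cup R'_x}(x)\ge0$. Adding the elements of $S$ in order of exposure, submodularity gives $f(S)\ge w(S)-d(R')$. Since $d(x)$ is determined before the coins of $x$ are exposed, $\mathrm Ed(R')=q\,\mathrm Ed(V)$.

Adding the elements of $V\cup R'$ in order of exposure gives
$$f(V\cup R')\le f(V)-d(V)+w(R').$$
The keep coins do not influence $V$ or $R$, so Proposition 1.1(b) gives $\mathrm Ef(V\cup R')\ge(1-q)\Phi$. Thus $\mathrm Ed(V)\le2q\Phi$. Altogether,
$$\mathrm Ef(S)\ge\Big(\frac q{4e}-2q^2\Big)\Phi=\frac{\Phi}{128e^2}\ge\frac{\mathrm{OPT}}{1024e^2}.\qquad∎$$

## 4 Submodular Secretaries against a Prescient Adversary

A prescient adversary can manipulate marginal values, but it cannot change singleton values. We use these to estimate the scale of the instance inside each group. We then apply the two-set threshold algorithm that [GRST10] use for general matroids.

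**Theorem 4.1.** Against a prescient adversary there is an $O(\log k)$-approximation, for $k\ge2$. For monotone functions and groups of size at most $n$, there is also an $n$-approximation.

*Proof.* Order $C^*$ arbitrarily, and let $a(o)$ be the marginal value of $o$ with respect to its predecessors. Then $a(C^*)=\mathrm{OPT}$, and $f(A)\ge a(A)$ for all $A\subseteq C^*$. For the second claim, pick a uniformly random element of each group. Then $\mathrm Ef(S)\ge\mathrm E\,a(S\cap C^*)\ge\mathrm{OPT}/n$.

For the first claim, let $w^*=\max_xf(\{x\})\le\mathrm{OPT}$, and discard the elements of $C^*$ with $a(o)<w^*/2k$. Among those that remain, let $C_1$ consist of the elements with the strictly largest singleton value in their group, and let $C_2$ consist of the rest. Then $a(C_1)+a(C_2)\ge\mathrm{OPT}/2$. We use each of two strategies with probability $1/2$.

The first strategy runs Dynkin's algorithm on singleton values in each group, and keeps each choice with probability $1/2$. By Proposition 1.1(c), it earns at least $a(C_1)/4e$.

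The second strategy sets $\Lambda=\lceil\log_2 8k^2\rceil$ and draws one uniform residue $r$ modulo $\Lambda$. In group $g_i$ it observes the first $B(n_i,\frac12)$ elements, and lets $m_i$ be their largest singleton value. If this sample is empty or $m_i=0$, the group is ignored. Otherwise, let $\theta_i$ be the unique power $2^\ell$ with $\ell\equiv r\pmod\Lambda$ in the interval $(m_i/16k,\ 2^\Lambda m_i/16k]$.

The strategy maintains two sets $S_1$ and $S_2$. A later element $x\in g_i$ joins $S_1$ if $f_{S_1}(x)\ge\theta_i$. Failing that, it joins $S_2$ if $f_{S_2}(x)\ge\theta_i$. In either case the group is then closed. The output is one of the two sets, chosen at random in advance.

Call $o\in C_2\cap g_i$ *good* if it is not sampled and $m_i\ge w^*/2k$. Another element of $g_i$ has singleton value at least $a(o)$, so $o$ is good with probability at least $1/4$, independently of $r$.

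For a power of two $\theta$, let $B_\theta$ be the set of good $o$ with $4\theta\le a(o)<8\theta$. If $B_\theta$ meets $g_i$, then
$$m_i/16k\le w^*/16k<\theta\le w^*/4\le km_i/2 .$$
So the values $\theta$ with $B_\theta\ne\emptyset$ have distinct exponents modulo $\Lambda$. When $r$ matches the exponent of $\theta$, every group meeting $B_\theta$ uses $\theta_i=\theta$.

In that case, let $A\subseteq B_\theta$ consist of the elements whose groups never close, and let $F=f(S_1)+f(S_2)$. The closed groups give $F\ge\theta|B_\theta\setminus A|$. Each element of $A$ failed both tests, and $S_1,S_2$ are disjoint, so
$$F+2\theta|A|\ge f(S_1\cup A)+f(S_2\cup A)\ge f(A)\ge4\theta|A| .$$
Hence $F\ge\frac23\theta|B_\theta|\ge a(B_\theta)/12$. Summing over $\theta$, the second strategy earns at least $a(C_2)/96\Lambda$. ∎

The bound $n$ is tight, and the logarithmic bound is nearly so. The proof is in Appendix B.2.

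**Theorem 4.2.** Against a prescient adversary, no algorithm achieves a factor below $n$ on instances with groups of size $n$. On instances with $k$ groups, every algorithm has factor $\Omega(\log k/\log\log k)$. Both statements hold for weighted coverage functions and contiguous groups.

## A Proofs for the Stopping Rule

### A.1 Proof of Lemma 2.1

We use the trapezoid bound for a convex function $h$:
$$\sum_{j=u}^vh(j)\ge\int_u^vh+\frac{h(u)+h(v)}2 .$$

*The bound on $p_n$.* The values $p_1,\dots,p_5$ are $1,\frac12,\frac5{12},\frac{11}{24},\frac5{12}$, all above $c$. For $n\ge6$ we have $b\ge2$. Put $x=b/n\in(c-\frac1n,c]$. The trapezoid bound gives $p_n\ge x\ln\frac1x+\frac{1-x}{2n}$. Taylor's theorem at $c$ gives
$$x\ln\frac1x\ge c-\frac{(c-x)^2}{2x}\ge c-\frac1{2nb}.$$
Since $1-x>\frac12\ge\frac1b$, we get $p_n\ge c$.

*The bound on $\Gamma$.* The sequence $\gamma_m$ is decreasing, so $\Gamma$ is concave and it suffices to check the two endpoints. At the first,
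$$b\,\Gamma(b+1)=(1-c)n-(1+c)b-1.$$
This is positive for $b=1$, $n\ge4$ and for $b=2$, $n\ge6$. For $b\ge3$ it is at least $(e-2-c)b-1>0$, because $n\ge eb$.

For the second endpoint, put $N=n-1$ and $y=N/b$. Then
$$\Gamma(n-2)=(1-c)\Big(\sum_{j=b}^{N}\frac{N-j}j-\frac1{N-1}\Big)-c(N-b)-\frac cb .$$
Let $H(y)=(1-c)y\ln y-(y-1)$. The trapezoid bound gives
$$\Gamma(n-2)\ge b\,H(y)+\frac{1-c}2(y-1)-\frac{1-c}{N-1}-\frac cb .$$
The function $H$ is convex, with $H(e)=0$ and $H'(e)=1-2c$. Hence
$$\Gamma(n-2)\ge(1-2c)(N-eb)+\frac{1-c}2\Big(\frac Nb-1\Big)-\frac{1-c}{N-1}-\frac cb .$$
The right side increases with $N$. For $b=1,2,3$ the smallest values of $N$ are $3,5,8$, where it exceeds $0.02$, $0.01$ and $0.27$ respectively. For $b\ge4$ we have $N\ge eb-1$ and $N\ge10$, so it is at least
$$-(1-2c)+\frac{1-c}2\Big(e-\frac54\Big)-\frac{1-c}9-\frac c4>0.03 .\qquad∎$$

### A.2 Proof of Lemma 2.2 for Small Groups

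For $n\le2$ the rule stops at the first arrival, so $\Pr[s=o]=1/n=p_n$. If $o\in A_1$ then $\mathrm E\Psi\ge\frac1n-c>0$, and otherwise $\Psi\ge0$. This gives (2).

For $n=3$ we have $\tau=2$ with probability $3/4$. The elements ranked first, second and third by $w^2$ are chosen at that position with probabilities $\frac13,\frac14,\frac16$. Each element is chosen at position $3$ with probability $\frac1{12}$. So $\Pr[s=o]\le\frac5{12}$.

If $o\in A_2$, then $A_2$ contains every element ranked above $o$. According to the rank of $o$, the quantity $\mathrm E[\Psi\mathbf 1[\tau=2]]+\frac34c$ is then at least
$$\tfrac13,\qquad \tfrac7{12}(1-c)+\tfrac c4,\qquad\text{or}\qquad \tfrac34(1-c)+\tfrac c6 .$$
Each of these is at least $\frac13$, so position $2$ contributes at least $\frac13-\frac34c>0$. If $o\in A_3$, position $3$ contributes at least $\frac14(\frac13-c)$, for a total of at least $\frac5{12}-c$. Positions $m$ with $o\notin A_m$ contribute at least $0$. This gives (2). ∎

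## B Lower Bounds for Interleaved Groups

### B.1 Proof of Theorem 2.4

Ferguson [Fer89] shows the following. For every $\mu>1/e$, there are an $n$ and an exchangeable distribution on $n$-tuples of distinct reals, such that every stopping rule that sees the numbers in order stops at the largest with probability at most $\mu$.

We may assume that the numbers lie in $\{1,\dots,N\}$ for some $N$. Indeed, start from a slightly smaller $\mu$, round to a finite grid that keeps the numbers distinct with probability close to $1$, and condition on that event. Fix $\mu\in(1/e,1/2)$ and a large $W$. A single group with additive values $W^{\text{number}}$ gives the classical bound $e$.

For the second bound, the groups arrive in the order $g_1,\dots,g_k$. Label the elements of each group by an independent tuple from the distribution above. Give $x\in g_j$ the value $v(x)=W^{jN+\mathrm{label}(x)}$, and let $x_j$ be the most valuable element of $g_j$. For $2\le T\le k$ define
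$$f_T(S)=\sum_{j=2}^T\ \sum_{x\in S\cap g_j}v(x)\,\frac{|\{x_1,\dots,x_{j-1}\}\setminus S|}{j-1}.$$
This is a directed cut function, with arcs from each $x\in g_j$, for $j\le T$, to $x_1,\dots,x_{j-1}$.

Run the algorithm on $f_k$. Let $Y_j$ indicate that it picks $x_j$, and let $P_j=\frac1j(Y_1+\dots+Y_j)$. Queries made during group $g_j$ depend on that group only through the labels that have arrived. Hence $\mathrm EY_j\le\mu$, and so $\mathrm EP_j\le\mu$.

The functions $f_T$ and $f_k$ agree on subsets of the first $T$ groups, so the algorithm behaves identically on those groups. On $f_T$ we have $\mathrm{OPT}\ge v(x_T)$. All other values in these groups are distinct smaller powers of $W$. Thus the output $S$ on $f_T$ satisfies
$$\frac{f_T(S)}{\mathrm{OPT}}\le Y_T(1-P_{T-1})+\frac1{W-1}.$$

Let $\Delta_j=P_j-P_{j-1}=(Y_j-P_{j-1})/j$ and $G(P)=P-P^2/2$. Then
$$\frac{Y_j(1-P_{j-1})}j=\frac{P_{j-1}(1-P_{j-1})}j+G(P_j)-G(P_{j-1})+\frac{\Delta_j^2}2 .$$
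Over $j=2,\dots,k$, the last three terms sum to at most $\frac12+\sum_{j\ge2}\frac1{2j^2}<1$. By concavity and $\mu<1/2$, we have $\mathrm E[P_{j-1}(1-P_{j-1})]\le\mu(1-\mu)$.

Now choose $T$ at random, with probability proportional to $1/T$. Then
$$\mathrm E\Big[\frac{f_T(S)}{\mathrm{OPT}}\Big]\le\mu(1-\mu)+\frac1{\sum_{j=2}^k1/j}+\frac1{W-1}.$$
Some fixed instance satisfies the same bound. The right side tends to $(e-1)/e^2$ as $\mu\to1/e$ and $k,W\to\infty$. ∎

### B.2 Proof of Theorem 4.2

Fix integers $L\ge n\ge2$ and $D\ge1$. Put $W=13nLD^2$ and $k=W^{L+2}$.

**The instance.** For each *layer* $j\in\{1,\dots,L\}$ there is a pool of $k/(DW^j)$ points, each of weight $W^j$. The pools have total weight $kL/D$. There are $k$ groups of size $n$. Each element covers one uniformly random point from each pool, independently.

Each group independently receives *scale* $T$ with probability $W^{-T}$, for $n\le T\le L$, and otherwise has no scale. In a group of scale $T$, a uniformly random element is the *leader*. Its point in layer $T$ is replaced by a private point of weight $W^T$.

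Let $f(S)$ be the weight covered by $S$. Picking all leaders shows that $\mathrm E[\mathrm{OPT}]\ge k(L-n+1)$.

**The adversary.** Once the orders are drawn, let *slot* $(m,j)$ of a group hold the layer-$j$ point of its $m$th element. Suppose a group has scale $T$ and its leader is at position $p$, and put $a=T-p$. Then its slots $(m,a+m)$ with $m<p$ are *marked*, and its slot $(p,a+p)$ is *private*. All other slots, including those of groups with no scale, are *ordinary*. Given the scales, the orders and the leaders' positions, the non-private slots hold independent uniform points.

The adversary forms a multiset $Z$ from the points in all marked slots. For each layer $j$ it also draws $U_j$ uniformly from $\{1,\dots,W\}$, and adds to $Z$ that many independent uniform *padding* points of pool $j$. A group is *clean* if none of its ordinary slots holds a point of $Z$. The adversary presents the clean groups contiguously in index order, and then the remaining groups in the same way.

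Fix a group $g_i$, and condition on its scale and on its leader's position. A group has at most one marked slot in layer $j$, and has one only if its scale exceeds $j$. So the expected number of entries of $Z$ in layer $j$ is at most
$$2kW^{-j-1}+1+W\le4kW^{-j-1}.$$
An independent uniform point of pool $j$ therefore equals one of these entries with probability at most $4D/W$. In particular, $g_i$ fails to be clean with probability at most $4nLD/W$.

**Claim B.1.** Fix $i$ and $a\in\{0,\dots,L-1\}$. Call $p\in\{1,\dots,n\}$ *admissible* if $n\le a+p\le L$. For admissible $p$, let *experiment $p$* be the process conditioned on $g_i$ having scale $a+p$ and its leader at position $p$. Let $\sigma(p)$ be the probability that the algorithm picks this leader in experiment $p$. Then $\sum_p\sigma(p)\le1+n/D$.

*Proof.* Let $r$ be the largest admissible position. We couple each experiment $p<r$ with experiment $r$. Use the same orders, the same data for all other groups, and the same coins for the algorithm. Use the same points in those slots of $g_i$ that have the same type in both experiments. Fill its remaining non-private slots independently.

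For $p\le m<r$, the slot $(m,a+m)$ is marked only in experiment $r$. To compensate, couple the values of $U_{a+m}$ so that the one in experiment $p$ is larger by exactly $1$. This fails with probability $1/W$. Let the extra padding point be the point that experiment $r$ has in that slot, and use the same padding otherwise. Except with probability $n/W$, the multiset $Z$ is now the same in both experiments. Then every group other than $g_i$ is clean in both or in neither.

Let $z$ be the point in slot $(p,a+p)$ in experiment $r$. Suppose in addition that $g_i$ is clean in both experiments, and that $z$ occurs only once in $Z$. The total failure probability is at most
$$\frac nW+(2nL+1)\frac{4D}W\le\frac{13nLD}W=\frac1D .$$

Up to and including the $p$th element of $g_i$, the same elements now arrive in both experiments. They cover the same points, except that in experiment $p$ the last of them covers a private point in place of $z$. No other arrived element covers $z$: its ordinary slots avoid $Z$, and its marked slots hold other entries of $Z$. The two points have equal weight, so $f$ is the same on all sets of arrived elements.

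Hence $\sigma(p)$ is at most $1/D$ plus the probability that, in experiment $r$, the algorithm picks the $p$th element of $g_i$. This also holds for $p=r$. These events are disjoint for different $p$, and the claim follows. ∎

A pair $(T,p)$ has probability $W^{-T}/n$, and its private point has weight $W^T$. Group these pairs by $a=T-p$, and grant the algorithm all the pools. Claim B.1 gives
$$\mathrm Ef(S)\le\frac{kL}D+\frac{kL}n\Big(1+\frac nD\Big)=kL\Big(\frac1n+\frac2D\Big).$$
For each outcome of the instance, the orders are uniform and the strategy above is a valid prescient adversary. So any approximation factor $\alpha$ satisfies
$$\alpha\ge\frac{L-n+1}{L\,(1/n+2/D)}.$$

Letting $L,D\to\infty$ gives $\alpha\ge n$. Taking $L=2n$ and $D=n$ gives $\alpha\ge n/6$ with $k=(26n^4)^{2n+2}$ groups. Adding worthless groups handles the other values of $k$, and so $\alpha=\Omega(\log k/\log\log k)$. ∎
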